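\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The Exact Stability Threshold of a Single Time-Scale Method\\ for Nested Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Nested Averaged Stochastic Approximation (NASA) method of Ghadimi, Ruszczy\'nski and Wang minimizes a composition $f(g(x))$. Its single-level version converges for all parameter values, but the nested version is analyzed under a restriction on them. We ask whether the restriction is real, and what the method does when it fails. The answer depends on one number, $\delta=1-b\beta/(L_g^2L_+)$. Here $b$ is the rate of the inner filter, $\beta$ the regularization coefficient, $L_g$ the Lipschitz constant of $g$, and $L_+$ a bound on the positive curvature of $f$. The method converges on all problems with these constants if and only if $\delta\le0$; for concave $f$ it needs no tuning. Near the threshold, its worst-case primal--dual error after $N$ iterations has the exact order $\delta+\sqrt{\delta^2+N^{-1/2}}$. At the threshold, with the standard stepsize, the worst-case gradient norm has the exact order $N^{-3/16}$. Beyond it, the squared stationarity certificate stalls at exactly $L_f^2L_g^2\delta$ in the worst case, and the iterates can climb a convex objective forever. We also find the exact threshold for compositions of any depth.
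\end{abstract}

\section{Introduction}

The aim of this work is to determine for which parameter values the NASA method of Ghadimi, Ruszczy\'nski and Wang \cite{GRW} solves the problem
\begin{equation}\label{prob}
\min_{x\in X}\ \big\{F(x)=f(g(x))\big\},
\end{equation}
and how large its error is for all other values. The set $X\subseteq\Rb^n$ is closed and convex. The functions $f:\Rb^m\to\Rb$ and $g:\Rb^n\to\Rb^m$ are smooth, possibly nonconvex, and accessible only through random estimates.

Besides its stepsizes, NASA has three parameters: the rate $a$ of a filter for $\nabla F(x)$, the rate $b$ of a filter for $g(x)$, and a regularization coefficient $\beta$. For single-level problems, the analysis in \cite{GRW} allows every $\beta>0$. For nested problems it imposes a condition which, after its free constants are optimized, reads
\begin{equation}\label{old}
b\beta>2L_g^2L_{\nabla f}.
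\end{equation}
Does this difference come from the proof or from the method? And what happens to a user who does not know the Lipschitz constants and violates \eqref{old}? The answer involves a number $L_+\ge0$ for which $\frac{L_+}{2}\|\cdot\|^2-f$ is convex. One can always take $L_+=L_{\nabla f}$. Two applications show the possible extremes.

\begin{example}[\emph{Risk-Averse Optimization}]\label{ex1}
Let $\psi(x;\zeta)$ be a bounded smooth loss. The entropic risk $\log\Eb e^{\psi(x;\zeta)}$ has the outer function $f(u)=\log u$. The mean--variance criterion has the outer function $f(u)=u_1+\lambda(u_2-u_1^2)$ with $\lambda>0$. Both are concave, and remain so when continued linearly outside the range of $g$. Thus $L_+=0$, however large $L_{\nabla f}$ is. \hfill$\Box$
\end{example}

\begin{example}[\emph{Residual Minimization}]\label{ex2}
To solve nonlinear moment equations $g(x)=0$, one may take as $f$ the Huber function
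\[
\phi_\varrho(u)=\tfrac12\|u\|^2\ \text{ if }\|u\|\le\varrho,\qquad \phi_\varrho(u)=\varrho\|u\|-\tfrac12\varrho^2\ \text{ otherwise}.
\]
Here $L_+=L_{\nabla f}=1$. This class contains the worst problems for the method. \hfill$\Box$
\end{example}

Earlier methods for \eqref{prob} used two time scales \cite{WFL}. NASA reaches $\Eb V\le\epsilon$, for a measure $V$ generalizing $\|\nabla F\|^2$, with $\mathcal O(\epsilon^{-2})$ samples. This is the optimal order for single-level problems \cite{ACD}. Much subsequent work modifies the inner filter by adding a linearization or a two-point correction \cite{Rus21,BGN,CSY}, and the linearized method of \cite{BGN} is parameter-free. For the direct multi-level extension of NASA, \cite{BGN} obtains $\mathcal O(\epsilon^{-3})$ with mini-batches. The optimal order is proved for related unconstrained multi-level schemes in \cite{SC,JYY}. The parameter conditions in these works are sufficient ones. Sharp stability conditions have been studied for other algorithms, such as gradient descent--ascent \cite{LFD} and the heavy-ball method \cite{GTD}. For NASA we know of no necessary condition, and of no guarantee outside the region of convergence.

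We make four contributions, stated in terms of
\begin{equation}\label{delta}
\delta=1-\frac{b\beta}{L_g^2L_+}.
\end{equation}
First, NASA converges almost surely on all problems with given $L_g$ and $L_+$ if and only if $\delta\le0$. The parameter $a$ plays no role. The complexity $\mathcal O(\epsilon^{-2})$ holds whenever $\delta<0$, and hence for all parameter values in Example~\ref{ex1}. For every $\delta>0$ there is a convex objective of one variable on which the method can produce $F(x^k)\to+\infty$, even without noise.

Secondly, we determine the worst-case error near the threshold by matching upper and lower bounds. For the stepsize $N^{-1/2}$, small fixed $|\delta|$ and large $N$, the orders are as follows.
\[
\begin{array}{l|ccc}
&\delta<0&\delta=0&\delta>0\\ \hline
\Eb V& N^{-1/2}/|\delta|&N^{-1/4}&\delta\\
\Eb\|\nabla F\|\ \ (X=\Rb^n)&\mathcal O_\delta(N^{-1/4})&N^{-3/16}&\delta^{3/4}
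\end{array}
\]
No other constant stepsize improves the first row.

Thirdly, for every $\delta>0$ we compute the worst-case limiting value of the method's squared stationarity certificate. It equals $L_f^2L_g^2\delta$, constant included.

Finally, we find the exact threshold for the direct extension of NASA to any number of levels. On its stable side the complexity is $\mathcal O(\epsilon^{-2})$, with constraints and without batches or corrections.

\textbf{Notation.} We write $L_h$ for a Lipschitz constant of $h$, $F^*$ for the optimal value, and $t_+=\max(t,0)$. Matrices carry the operator norm. We identify $\Rb^2$ with $\Cb$ and denote the imaginary unit by $\ii$.

\section{The Method}

We use the method and the oracle model of \cite{GRW}. Let $\Fc_k$ denote the history before iteration $k$, and put $\Eb_k=\Eb[\,\cdot\,|\Fc_k]$. The starting point and the stepsizes $0<\tau_k\le1/\max(1,a,b)$ are deterministic.

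\begin{assumption}\label{A1}
The oracle returns $G^{k+1},s^{k+1}\in\Rb^m$ and $J^{k+1}\in\Rb^{m\times n}$. Their conditional means are $g(x^{k+1})$, $\nabla f(u^k)$ and $\nabla g(x^{k+1})$, respectively, and
\[
\Eb_k\|G^{k+1}-g(x^{k+1})\|^2\le\sigma_G^2,\qquad \Eb_k\|s^{k+1}\|^2\le\sigma_s^2,\qquad \Eb_k\|J^{k+1}\|^2\le\sigma_J^2 .
\]
Given $\Fc_k$, the estimates $s^{k+1}$ and $J^{k+1}$ are independent.
\end{assumption}

\begin{algo}[NASA]\label{alg}
Choose $x^0\in X$, $z^0\in\Rb^n$, $u^0\in\Rb^m$ and $a,b,\beta>0$. For $k=0,1,\dots$:
\begin{enumerate}
\item Compute $d^k=\Pi_X(x^k-z^k/\beta)-x^k$ and set $x^{k+1}=x^k+\tau_kd^k$.
\item Query the oracle and set
\[
z^{k+1}=(1-a\tau_k)z^k+a\tau_k[J^{k+1}]^\top s^{k+1},\qquad u^{k+1}=(1-b\tau_k)u^k+b\tau_kG^{k+1}.
\]
\end{enumerate}
\end{algo}

A heuristic explains \eqref{delta}. When $x$ moves with velocity $d$, the filter $u$ lags behind $g(x)$ by about $\nabla g\,d/b$. The resulting gradient error pushes $x$ forward with the force $\nabla g^\top\nabla^2f\,\nabla g\,d/b$, while the regularization supplies the friction $\beta d$. The two can cancel when $\delta=0$.

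As in \cite{GRW}, we measure the quality of a pair $(x,z)$ by
\[
V(x,z)=\|\Pi_X(x-z)-x\|^2+\|z-\nabla F(x)\|^2 .
\]
The observable number $\beta\|d^k\|$, which equals $\|z^k\|$ when $X=\Rb^n$, is the method's stationarity certificate. The output index $R\in\{0,\dots,N-1\}$ is drawn independently, with $P[R=k]$ proportional to $\tau_k$. We put
\[
\eps_N=\frac{1+\sum_{k<N}\tau_k^2}{\sum_{k<N}\tau_k},\qquad \omega_N=\delta+\sqrt{\delta^2+\eps_N}.
\]
For $\tau_k\equiv N^{-1/2}$ we have $\eps_N=2N^{-1/2}$. The following facts about Step 1 are proved in \cite[Lemmas 1, 3 and 4]{GRW}. The use of the function $\eta$ goes back to \cite{Rus87}.

\begin{lemma}\label{Leta}
For $x\in X$ let $d=\Pi_X(x-z/\beta)-x$ and $\eta(x,z)=\langle z,d\rangle+\frac\beta2\|d\|^2$. Then
\[
\langle z+\beta d,d\rangle\le0,\qquad \eta(x,z)\le0,\qquad \|\Pi_X(x-z)-x\|\le\max(1,\beta)\|d\|.
\]
Moreover, $\nabla_x\eta=-z-\beta d$ and $\nabla_z\eta=d$, and $\nabla\eta$ has a Lipschitz constant depending only on $\beta$.
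\end{lemma}

\section{Convergence Analysis}

Throughout this section we use Assumption~\ref{A1} and the following one.

\begin{assumption}\label{A2}
The maps $f,g,\nabla f,\nabla g$ are Lipschitz continuous, $F^*>-\infty$, and $\frac{L_+}2\|\cdot\|^2-f$ is convex.
\end{assumption}

We take $L_g>0$. Since $L_+$ may be increased, we also assume $-1\le\delta<1$; a concave $f$ is then covered by $\delta=-1$. By the \emph{data} we mean $a,b,\beta$, the four Lipschitz constants, $\sigma_G,\sigma_s,\sigma_J$, and the initial errors $F(x^0)-F^*$, $\|z^0\|$, $\|g(x^0)-u^0\|$. The letter $C$ denotes constants that depend only on the data. They remain bounded when the data are bounded and $a,b,\beta,L_g$ stay away from zero. In particular, they do not blow up at $\delta=0$.

For the asymptotic results we need the condition
\begin{equation}\label{RM}
\sum_k\tau_k=\infty,\qquad \sum_k\tau_k^2<\infty .
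\end{equation}
Under \eqref{RM}, the \emph{window} $I(k,T)$ is the shortest block of indices starting at $k$ whose stepsizes sum to at least $T$. A sequence $\{\pi^j\}$ is \emph{negligible} if $\sum_{j\in I(k,T)}\tau_j\|\pi^j\|\to0$ as $k\to\infty$, for every $T$. This holds if $\pi^j\to0$, and also if $\sum_j\tau_j\|\pi^j\|^2<\infty$. We begin with a standard property of filters.

\begin{lemma}\label{Lfil}
Let $\zeta^{k+1}=(1-c\tau_k)\zeta^k+c\tau_k(\pi^k+\xi^{k+1})$, where $\zeta^0$ is deterministic and $0<c\tau_k\le1$. Suppose that the sequences are adapted, $\Eb_k\xi^{k+1}=0$, and $\Eb_k\|\xi^{k+1}\|^2\le\sigma^2$. Then:\\
{\rm\textbf{(a)}} $\Eb\|\zeta^k\|^2\le\|\zeta^0\|^2+\sup_j\Eb\|\pi^j\|^2+\sigma^2$ and $\Eb\|\zeta^R\|^2\le\Eb\|\pi^R\|^2+(\|\zeta^0\|^2/c+c\sigma^2)\eps_N$.\\
{\rm\textbf{(b)}} Under \eqref{RM}, $\zeta^k\to0$ almost surely on the event that the input $\{\pi^k\}$ is negligible.
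\end{lemma}

\begin{proof}
By convexity, $\Eb_k\|\zeta^{k+1}\|^2\le(1-c\tau_k)\|\zeta^k\|^2+c\tau_k\|\pi^k\|^2+c^2\tau_k^2\sigma^2$. Induction and summation give (a). For (b), split $\zeta$ linearly into the response to $\xi$ and the response to $(\zeta^0,\pi)$. The first tends to zero almost surely, by the same inequality and the Robbins--Siegmund theorem \cite{RS}. Across a window $I(k,1)$, the norm of the second is multiplied by at most $e^{-c}$, up to an additive $o(1)$. Inside the window it grows by at most $o(1)$. Hence it also tends to zero.
\end{proof}

Our analysis uses a noise-free copy of the inner filter:
\[
\bar u^0=u^0,\qquad \bar u^{k+1}=(1-b\tau_k)\bar u^k+b\tau_kg(x^{k+1}).
\]
Put $\xi^{k+1}=G^{k+1}-g(x^{k+1})$ and $h^k=\nabla g(x^{k+1})^\top\nabla f(u^k)$, and define
\[
e^k=g(x^k)-\frac{u^k+\bar u^k}2,\quad \nu^k=\frac{u^k-\bar u^k}{2},\quad q^k=\frac{g(x^{k+1})-g(x^k)}{\tau_k},\quad r^k=q^k-be^k .
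\]
Then $g(x^k)-u^k=e^k-\nu^k$, $g(x^k)-\bar u^k=e^k+\nu^k$, and $\|q^k\|\le L_g\|d^k\|\le L_g\|z^k\|/\beta$. Furthermore,
\begin{equation}\label{erec}
e^{k+1}=(1-b\tau_k)(e^k+\tau_kq^k)-\tfrac12b\tau_k\xi^{k+1},\qquad \nu^{k+1}=(1-b\tau_k)\nu^k+\tfrac12b\tau_k\xi^{k+1}.
\end{equation}
By Lemma~\ref{Lfil}(a), the second moments of $z^k,d^k,q^k,e^k,\nu^k,r^k$ are at most $C$, and
\begin{equation}\label{small}
\Eb\|\nu^R\|^2\le C\eps_N,\qquad \Eb\|e^R\|^2\le C\big(\Eb\|d^R\|^2+\eps_N\big).
\end{equation}
There is a symmetric matrix $H_k$ with $\|H_k\|\le L_{\nabla f}$ and $H_k\preceq L_+I$ such that
\begin{equation}\label{H}
\nabla f(\bar u^{k+1})-\nabla f(\bar u^k)=H_k(\bar u^{k+1}-\bar u^k),\qquad \bar u^{k+1}-\bar u^k=b\tau_k(e^k+\nu^k+\tau_kq^k).
\end{equation}
To obtain it, mollify $f$, average the Hessian along the segment, and pass to a limit. Taking the admissible matrix of least Frobenius norm makes $H_k$ measurable.

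The proofs rest on a family of merit functions, indexed by $\alpha>0$:
\begin{equation}\label{merit}
W^k=-\tfrac1a\eta(x^k,z^k)+f(u^k)+\alpha\langle\nabla f(\bar u^k),g(x^k)-u^k\rangle+\alpha L_+\|e^k\|^2 .
\end{equation}
Replacing $f(g(x))$ by a linear model of $f$ at the filter is familiar from the primal--dual treatment of convex compositions \cite{ZL}. Here the weight $\alpha$ lets us trade the curvature of $f$ against its Lipschitz constant. Evaluating the gradient at $\bar u^k$ avoids any need for third derivatives.

\begin{lemma}\label{Lmain}
Let $0<\alpha\le\min(1,1-\delta)$ and $\gamma=\alpha L_+/b$. Then
\begin{multline}\label{main}
\Eb\Big[\beta\|d^R\|^2-\gamma\|q^R\|^2+\gamma\|r^R\|^2+\alpha b\langle(L_+I-H_R)e^R,e^R\rangle\Big]\\
\le\big((1-\alpha)L_f+C\sqrt{\eps_N}\big)\Big(\sqrt{\Eb\|r^R\|^2}+C\sqrt{\eps_N}\Big)+C\eps_N .
\end{multline}
In particular, if $0\le\delta\le\frac12$, then
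\begin{equation}\label{diss}
\Eb\Big[\big(L_g^2\|d^R\|^2-\|q^R\|^2\big)+\|r^R\|^2+\|(L_+I-H_R)e^R\|^2\Big]\le C(\delta^2+\eps_N).
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $k$ and write $p=\nabla f(u)$, $\bar p=\nabla f(\bar u)$, and $\Delta$ for the increment in one iteration. The symbol $O(\tau^2)$ stands for a random variable whose expected absolute value is at most $C\tau^2$. All remainders below have this form, by the second-moment bounds. We treat the four terms of \eqref{merit} in turn.

\noindent\textbf{1.} Lemma~\ref{Leta} and the relation $\tau\langle h,d\rangle=\tau\langle p,q\rangle+O(\tau^2)$ give
\begin{align}
-\tfrac1a\Eb_k\Delta\eta&=\tfrac\tau a\langle z+\beta d,d\rangle+\tau\langle z-h,d\rangle+O(\tau^2)\nonumber\\
&\le-\tau\beta\|d\|^2-\tau\langle h,d\rangle+O(\tau^2)\label{etadec}\\
&=-\tau\beta\|d\|^2-\tau\langle p,q\rangle+O(\tau^2).\nonumber
\end{align}
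\textbf{2.} Since $\Delta u=b\tau(e-\nu+\tau q+\xi)$, we have $\Eb_k\Delta f(u)=b\tau\langle p,e-\nu\rangle+O(\tau^2)$.

\noindent\textbf{3.} By \eqref{erec} and \eqref{H},
\[
\Eb_k\Delta\langle\bar p,e-\nu\rangle=\tau\langle\bar p,r+b\nu\rangle+b\tau\langle H(e+\nu),e-\nu\rangle+O(\tau^2).
\]
As $H$ is symmetric, the last inner product equals $\langle He,e\rangle-\langle H\nu,\nu\rangle$.

\noindent\textbf{4.} By \eqref{erec} and $q=be+r$,
\[
\Eb_k\Delta\|e\|^2=2\tau\langle e,r\rangle+O(\tau^2)=\tfrac\tau b\big(\|q\|^2-b^2\|e\|^2-\|r\|^2\big)+O(\tau^2).
\]
Note that $\alpha L_+\le b\beta/L_g^2\le C$. Let $D_k$ be the expression in brackets in \eqref{main}, taken at the index $k$. Adding the four estimates with their weights, we get
\[
\Eb_k\Delta W\le\tau\big[-D_k+\langle\alpha\bar p-p,\,r+b\nu\rangle+bL_{\nabla f}\|\nu\|^2\big]+O(\tau^2).
\]
Here $\|\alpha\bar p-p\|\le(1-\alpha)L_f+2L_{\nabla f}\|\nu\|$. Since $|f(u)-F(x)|\le L_f\|e-\nu\|$ and $\eta\le0$, we also have $W^0-\Eb W^N\le C$. Summation, the Cauchy--Schwarz inequality and \eqref{small} yield \eqref{main}.

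For \eqref{diss}, take $\alpha=1-\delta$, so that $\gamma=\beta/L_g^2$. The right-hand side of \eqref{main} is then at most $\frac\gamma2\Eb\|r^R\|^2+C(\delta^2+\eps_N)$. It remains to use $\|Ae\|^2\le\|A\|\langle Ae,e\rangle$ for $A=L_+I-H_R\succeq0$.
\end{proof}

A suitable choice of $\alpha$ now gives an error bound for all parameter values.

\begin{theorem}\label{Trate}
Suppose that $\eps_N\le1$. Then:\\
{\rm\textbf{(a)}} The certificate satisfies
\[
\beta^2\,\Eb\|d^R\|^2\le\begin{cases}C\eps_N/(|\delta|+\sqrt{\eps_N})&\text{if }\delta\le0,\\[2pt] L_f^2L_g^2\,\delta+C\sqrt{\eps_N}&\text{if }\delta\ge0.\end{cases}
\]
{\rm\textbf{(b)}} $\Eb V(x^R,z^R)\le C\omega_N$.\\
{\rm\textbf{(c)}} If $X=\Rb^n$, the stepsize is constant, and $0\le\delta\le\frac12$, then $\Eb\|\nabla F(x^R)\|\le C\omega_N^{3/4}$.
\end{theorem}

\begin{proof}
Write $\eps=\eps_N$ and $\omega=\omega_N$. For part (a), let $t=|\delta|+\sqrt\eps\le2$ and $\alpha=(1-\delta)/(1+t)$. Then
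\[
\gamma=\frac{\beta}{L_g^2(1+t)},\qquad 1-\alpha=\frac{2\delta_++\sqrt\eps}{1+t}.
\]
In \eqref{main}, use $\|q\|\le L_g\|d\|$ and eliminate $y=(\Eb\|r^R\|^2)^{1/2}$ by the inequality $cy-\gamma y^2\le c^2/(4\gamma)$. This gives
\[
\frac{\beta t}{1+t}\,\Eb\|d^R\|^2\le\frac{L_f^2L_g^2\delta_+^2}{\beta(1+t)}+C(\delta_+\sqrt\eps+\eps).
\]
Multiplication by $\beta(1+t)/t$ proves (a).

For part (b), observe that $\zeta^k=z^k-\nabla F(x^k)$ satisfies the recursion of Lemma~\ref{Lfil} with $c=a$ and
\begin{equation}\label{input}
\pi^k=h^k-\nabla F(x^{k+1})+\tfrac{1-a\tau_k}{a\tau_k}\big(\nabla F(x^k)-\nabla F(x^{k+1})\big),\qquad \|\pi^k\|\le C\big(\|d^k\|+\|e^k\|+\|\nu^k\|\big).
\end{equation}
Lemmas~\ref{Leta} and \ref{Lfil} and \eqref{small} thus give $\Eb V(x^R,z^R)\le C(\Eb\|d^R\|^2+\eps)$. Since $\omega=\eps/(|\delta|+\sqrt{\delta^2+\eps})$ for $\delta\le0$, part (b) follows from (a).

For part (c), continue the method beyond $N$ with the same stepsize $\tau$. Write $A^k\approx B^k$ if $\Eb\|A^R-B^R\|\le C\omega$. We have $\tau+1/(N\tau)=\eps\le\omega^2\le4$. Every sequence below has bounded expected norm, so a shift of the index by $j\le C/\tau$ changes its average by at most $Cj/N\le C\eps$. Hence $\approx$ is preserved by such shifts, and by the sums $\tau\sum_{i=k}^{k+j-1}$. In what follows, $j\le C/\tau$.

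From \eqref{small} and \eqref{diss} we get $\nu^k\approx0$, $q^k\approx be^k$ and $H_ke^k\approx L_+e^k$. Summing \eqref{erec}, whose martingale part has size $C\sqrt\tau$, gives $e^{k+j}\approx e^k$. Moreover, by (a) and \eqref{small},
\begin{equation}\label{move}
\Eb\|x^{R+j}-x^R\|^2\le C(j\tau)^2\omega,\qquad \Eb\|e^R\|^2\le C\omega .
\end{equation}
Let $\bar J$ be the average of $\nabla g$ on the segment $[x^k,x^{k+1}]$. Then $q^k=\bar Jd^k$, and therefore
\[
\|L_g^2d^k-\bar J^\top q^k\|^2\le L_g^2\big(L_g^2\|d^k\|^2-\|q^k\|^2\big).
\]
By \eqref{diss}, $L_g^2d^k\approx b\nabla g(x^k)^\top e^k$. As $z^k=-\beta d^k$ and $\delta\le\omega$, it follows that
\begin{equation}\label{zlag}
z^k\approx-L_+\nabla g(x^k)^\top e^k,\qquad\text{and, by \eqref{move},}\qquad z^{k+j}\approx z^k .
\end{equation}
Now sum \eqref{H} over $j=\lceil1/(b\tau)\rceil$ steps. We obtain $\bar u^{k+j}\approx\bar u^k+e^k\approx g(x^k)$ and $\nabla f(\bar u^{k+j})\approx\nabla f(\bar u^k)+L_+e^k$. Hence $\nabla f(g(x^k))\approx\nabla f(u^k)+L_+e^k$, and \eqref{zlag} gives $\nabla F(x^k)\approx h^k-z^k$. Summing the recursion for $z$, we find for every $j\le C/\tau$ that
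\[
a\tau\sum_{i=k}^{k+j-1}\nabla F(x^i)\approx z^{k+j}-z^k\approx0 .
\]
By \eqref{move} and the Lipschitz continuity of $\nabla F$, this implies $\Eb\|\nabla F(x^R)\|\le C\omega/(j\tau)+Cj\tau\sqrt\omega$. The choice $j=\lceil\omega^{1/4}/\tau\rceil$ completes the proof.
\end{proof}

Theorem~\ref{Trate} replaces \eqref{old} by $b\beta>L_g^2L_+$. It also shows that a slight violation of this condition causes only a small average error, uniformly over the problem class. The next result gives almost sure convergence, including at the threshold itself.

\begin{theorem}\label{Tas}
Suppose that $\delta\le0$ and that \eqref{RM} holds. Then, for every $a>0$, almost surely $V(x^k,z^k)\to0$ and $u^k-g(x^k)\to0$.
\end{theorem}

\begin{proof}
Increase $L_+$ until $\delta=0$. Multiply \eqref{diss} by $\sum_{k<N}\tau_k$ and let $N\to\infty$. It follows that, almost surely, the sequences
\[
r^k,\qquad (L_+I-H_k)e^k,\qquad L_g\|d^k\|-\|q^k\|
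\]
are negligible. For the last one we used $(A-B)^2\le A^2-B^2$ for $A\ge B\ge0$. Almost surely, we also have $\nu^k\to0$, and the series $\sum\tau_k^2\|q^k\|$ and $\sum\tau_k\xi^{k+1}$ converge.

Fix such a path and $T>0$. By \eqref{erec}, the oscillation of $e^j$ on $I(k,T)$ tends to zero. Summing \eqref{H} over this window gives
\[
2L_f\ge bL_+T\|e^k\|-o(1).
\]
Since $T$ is arbitrary, $e^k\to0$, and thus $u^k-g(x^k)\to0$. Hence $q^k=be^k+r^k$ is negligible, and so is $d^k$. By \eqref{input} and Lemma~\ref{Lfil}(b), $z^k-\nabla F(x^k)\to0$. The oscillations of $x^j$ and $z^j$ on windows therefore tend to zero, and the same holds for $d^j$. A negligible sequence with this property converges to zero. Lemma~\ref{Leta} now gives $V(x^k,z^k)\to0$.
\end{proof}

\section{Sharpness of the estimates}

We now construct problems on which the lag of the filter keeps the iterates in motion. Rescaling $f$, $g$ and $\beta$ reduces any $L_g,L_+>0$ to $L_g=L_+=1$, so that $\delta=1-b\beta$. Take $X=\Rb$ and
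\begin{equation}\label{wheel}
g(x)=\big(\ell e^{\ii x},\chi(x)\big)\in\Cb\times\Rb,\qquad f(u_1,u_2)=\phi_2(u_1)+u_2,
\end{equation}
where $\ell>0$ and $\ell^2+\sup|\chi'|^2\le1$. We may take $L_g=L_{\nabla f}=L_+=1$, and we have $F=\ell^2/2+\chi$. Write $u_1^k=\ell e^{\ii x^k}w^k$. With an exact oracle, and as long as $|w^k|\le2$, Algorithm~\ref{alg} becomes
\begin{equation}\label{rot}
\begin{gathered}
\tilde w^k=e^{-\ii\tau_kd^k}w^k,\qquad w^{k+1}=(1-b\tau_k)\tilde w^k+b\tau_k,\\
d^{k+1}=(1-a\tau_k)d^k-\tfrac{a\tau_k}\beta\big(\ell^2\Im\tilde w^k+\chi'(x^{k+1})\big).
\end{gathered}
\end{equation}

\begin{lemma}\label{Lwave}
Let $\tau_k\equiv\tau$. Suppose that $v>0$ and $\lambda\ge0$ are small enough in terms of $b$. Define
\[
S=\frac{\sin\tau v}\tau,\quad B_\lambda=\frac1\tau\Big(\cos\tau v-\frac{1-b\tau}{1-\lambda\tau}\Big),\quad \tilde w=\frac{b(B_\lambda-\ii S)}{B_0B_\lambda+S^2},\quad w=e^{\ii\tau v}\tilde w,\quad P=-\Im\tilde w .
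\]
{\rm\textbf{(a)}} If $\chi'(x^{k+1})=-\mu$ and
\begin{equation}\label{bal}
(1-\lambda/a)\beta v=\ell^2P+\mu,
\end{equation}
then \eqref{rot} maps $(d^k,w^k)=(v,w)$ to $\big((1-\lambda\tau)v,\ \Re w+\ii(1-\lambda\tau)\Im w\big)$.\\
{\rm\textbf{(b)}} We have $|w|\le2$, $\ |\Im w|\le P\le4v/b$, and $P\ge\frac vb\big(1-(\frac16+b^{-2})v^2\big)$.\\
For $\lambda=0$, part {\rm(a)} holds for every $v>0$, with $\tilde w=b\tau/(e^{\ii\tau v}-1+b\tau)$ and $|\tilde w|\le1$.
\end{lemma}

\begin{proof}
The claim for $d$ is \eqref{bal}. The real and imaginary parts of the claim for $w$ read $B_0\Re\tilde w+SP=b$ and $S\Re\tilde w=B_\lambda P$. Both hold by the definition of $\tilde w$. Part (b) follows from $b/2\le b-\lambda-v^2/2\le B_\lambda\le B_0\le b$, from $v(1-v^2/6)\le S\le v$, and from $\Im w=-\frac{1-b\tau}{1-\lambda\tau}P$. For $\lambda=0$ we have $\tilde w=b/(B_0+\ii S)$ and $|e^{\ii\tau v}-(1-b\tau)|\ge b\tau$.
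\end{proof}

Each part of Theorem~\ref{Trate} has a matching lower bound.

\begin{theorem}\label{Tlow}
Let $\tau_k\equiv\tau$.\\
{\rm\textbf{(a)}} Fix positive $a,b,\beta,L_f,L_g,L_+$ with $\delta>0$. For every small $\tau$ there is a problem with these constants, with $L_{\nabla f}=L_+$ and $L_{\nabla g}=L_g^2L_+/L_f$, and with an exact oracle, on which
\[
\beta^2\|d^k\|^2=L_f^2L_g^2\,\delta+o(1)\quad\text{as }\tau\to0,\text{ uniformly in }k .
\]
The initial errors are bounded uniformly in $\tau$.

In parts {\rm(b)} and {\rm(c)}, the problems are unconstrained and have $L_g=L_{\nabla f}=L_+=1$. The positive numbers $\delta_0,c,N_0$, and a bound on all the data, depend only on $a$ and $b$.\\
{\rm\textbf{(b)}} If $|\delta|\le\delta_0$ and $\eps_N\le1$, then there are a problem, an oracle and a starting point for which $V(x^k,z^k)\ge c\,\omega_N$ for all $k<N$, with probability one.\\
{\rm\textbf{(c)}} If $0\le\delta\le\delta_0$, $N\ge N_0$ and $\tau=N^{-1/2}$, then there are a problem with an exact oracle and a starting point for which $\|\nabla F(x^k)\|\ge c\,\omega_N^{3/4}$ for all $k<N$.
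\end{theorem}

\begin{proof}
For part (a), take $\lambda=0$. As $\tau\to0$, we have $\tilde w\to b/(b+\ii v)$ locally uniformly in $v$. In the limit, the equation $P=(1-\delta)v/b$ has a simple positive root, given by $v^2/(b^2+v^2)=\delta$. For small $\tau$ it therefore has a root $v$ converging to this one. Put
\[
\varrho=\frac{L_f}{L_+|\tilde w|},\qquad g(x)=\varrho e^{\ii L_gx/\varrho},\qquad f=L_+\phi_{L_f/L_+}.
\]
These functions have the stated constants. The sequences
\[
x^k=k\tau\varrho v/L_g,\qquad z^k=-\beta\varrho v/L_g,\qquad u^k=\tilde w\,g(x^{k+1})
\]
satisfy Algorithm~\ref{alg}, because $h^k=-L_gL_+\varrho P=z^k$. Finally, $\beta^2|d^k|^2=L_f^2L_g^2P^2/|\tilde w|^2\to L_f^2L_g^2\delta$.

For part (b), we choose a large $C_0$, and then small $c_1\le1/(2C_0)$ and $\delta_0\le\frac12$, all depending only on $a$ and $b$. Set
\[
v^2=c_1\omega_N,\qquad \psi=(C_0v^2-\delta)_+ .
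\]
Both $v$ and $\psi$ can be made as small as needed. Since $\omega_N(\omega_N-2\delta)=\eps_N$, we have
\begin{equation}\label{budget}
v^2\psi\le\tfrac12c_1\eps_N\le c_1\max\big(\tau,1/(N\tau)\big).
\end{equation}
We start at $x^0=0$, $(d^0,w^0)=(v,w)$, $u^0_2=g_2(x^0)$, and keep $|d^k|=v$. This gives $V(x^k,z^k)\ge\beta^2v^2$, as required.

\noindent\emph{Case 1: $\tau\le1/(N\tau)$.} We use an exact oracle and a gentle downward slope. For later use, we allow an additional resistance $\kappa\in[0,9a^2v^3/\beta]$; in part (b) it is zero. Take $\lambda=0$ and
\[
\ell^2=\min\{1-v^2,\ (\beta v+\kappa)/P\},\qquad \mu=\beta v+\kappa-\ell^2P .
\]
By Lemma~\ref{Lwave}(b) and $\beta=(1-\delta)/b$, we have $0\le\mu\le v\psi/b\le v/2$ if $C_0$ is large enough. Let $\chi'$ equal $-\mu$ on $(-\infty,N\tau v]$, increase linearly to zero on the next unit interval, and vanish afterwards. Then $\ell^2+\sup|\chi'|^2\le1$. By \eqref{budget}, $F(x^0)-F^*\le\mu(N\tau v+1)$ is bounded. Lemma~\ref{Lwave}(a) gives $d^k=v$ for $k<N$.

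\noindent\emph{Case 2: $\tau>1/(N\tau)$.} We let the noise reverse the motion from time to time. Take $\chi=0$ and $\lambda=2a\psi$, and define $\ell$ by \eqref{bal} with $\mu=0$. Since $(1-2\psi)(1-\delta)\le1-C_0v^2$, Lemma~\ref{Lwave}(b) gives $\ell\le1$. Let $\varsigma_0=1$, and let $\varsigma_k\in\{\pm1\}$ change sign at each step independently with probability $\lambda\tau/2$. Then
\[
\vartheta_{k+1}=\varsigma_{k+1}-(1-\lambda\tau)\varsigma_k
\]
has conditional mean zero and conditional variance at most $2\lambda\tau$. The oracle returns $s^{k+1}$ exactly. It adds $-\beta v\vartheta_{k+1}/(a\tau)$ to the last entry of the Jacobian, and $\ii\ell e^{\ii x^{k+1}}(\Im w)\vartheta_{k+1}/(b\tau)$ to the complex entry of $g(x^{k+1})$. Both variances are at most a constant times $\lambda v^2/\tau$, which is bounded by \eqref{budget}. Thus Assumption~\ref{A1} holds. Recursion \eqref{rot} commutes with the reflection $(d,w)\mapsto(-d,\bar w)$. Lemma~\ref{Lwave}(a) and induction therefore give $d^k=\varsigma_kv$ and $w^k=\Re w+\ii\varsigma_k\Im w$ for all $k$.

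For part (c), we add a fast ripple to Case 1. Introduce a second decision variable $y\in\Cb$, and put $A=v^{3/2}$ and $\Omega=v/A=v^{-1/2}$. For large $N$ we have $\tau\Omega\le1$, because $v^2\ge c_1\sqrt\tau$. Fix a smooth, compactly supported map $\Theta:\Cb\to\Cb$ that is the identity on the unit disc. Replace the last component of $g$ by
\[
\chi(x)+A^2\Re\big(\overline{\Theta(y/A)}\,e^{\ii x/A}\big).
\]
The new term has size $O(A^2)$, gradient $O(A)$ and Hessian $O(1)$. For small $v$, the gradient of the last component has norm at most $v$. Hence $L_g=1$ remains valid and the data remain bounded.

While $x^k=k\tau v$ and $|y^k|<A$, the method updates $y$ by
\[
(y^{k+1}-y^k)-(1-a\tau)(y^k-y^{k-1})=-a\tau^2Ae^{\ii k\tau\Omega}/\beta .
\]
This recursion has the solution $y^k=\hat ye^{\ii k\tau\Omega}$, where
\[
\hat y=-\frac{aA}{\beta Q},\qquad Q=-\frac{(2-a\tau)(1-\cos\tau\Omega)}{\tau^2}+\ii\,\frac{a\sin\tau\Omega}\tau .
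\]
Since $|Q|\ge\Omega^2/3$, we have $|\hat y|\le3aAv/\beta<A$. Along this solution, the $x$-derivative of the ripple is the constant
\[
\kappa=\Im\hat y=\frac{aA\Im Q}{\beta|Q|^2}\in[0,\,9a^2v^3/\beta].
\]
Choose $\ell$ and $\mu$ as in Case 1 with this $\kappa$, and start $y$ and its component of $z$ on this solution. Then indeed $x^k=k\tau v$ for $k\le N$. The $y$-gradient of $F$ at the iterates has norm $A=(c_1\omega_N)^{3/4}$.
\end{proof}

Diminishing stepsizes do not remove the instability. The following is the converse of Theorem~\ref{Tas}.

\begin{theorem}\label{Tup}
Let $\delta=1-b\beta>0$. There is a problem of the form \eqref{wheel}, with an exact oracle and a convex objective having a unique minimizer, with the following property. Let $a>0$ be arbitrary, and let the stepsizes satisfy \eqref{RM} and $\tau_k<1/\max(1,a,b)$. Then $F(x^k)\to+\infty$ for all starting points in a nonempty open set.
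\end{theorem}

\begin{proof}
Put $\ell^2=b\beta(1+t^2)^2$ and $\mu=b\beta t^3$, with $t\in(0,1)$ so small that $\ell^2+\mu^2\le1$. Let $\chi=\mu\phi_1$, so that $\chi'=\mu$ on $[1,\infty)$. On this half-line, \eqref{rot} is, up to locally uniform errors $O(\tau_k^2)$, the Euler scheme for
\begin{equation}\label{ode}
\dot d=-a\big(d+(\ell^2\Im w+\mu)/\beta\big),\qquad \dot w=b(1-w)-\ii dw .
\end{equation}
This system has the equilibrium $Y_*=(d,w)=(bt,1/(1+\ii t))$. Its linearization has the characteristic polynomial
\[
s^3+(a+2b)s^2+\big(b^2(1+t^2)+ab(1-t^2)\big)s+ab^2t^2(1+t^2).
\]
The coefficients are positive, and the product of the middle two exceeds the last. Thus all roots have negative real parts, for every $a>0$.

Hence, in a suitable norm, $Y^k=(d^k,w^k)$ satisfies
\[
\|Y^{k+1}-Y_*\|\le(1-c\tau_k)\|Y^k-Y_*\|+C\tau_k^2
\]
for small $\tau_k$ and for $Y^k$ in a small open ball around $Y_*$. We choose the ball so that $d>bt/2$ and $|w|<2$ on it. From some index $k_0$ on, the set of states with $x>1$ and $Y$ in this ball is invariant. On this set $x^k\to\infty$, and so $F(x^k)\to\infty$. Finally, each iteration is a homeomorphism of the state space: from $(x^{k+1},z^{k+1},u^{k+1})$ one recovers $u^k$, then $z^k$, then $x^k$. The starting points that lead to this set at time $k_0$ therefore form a nonempty open set.
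\end{proof}

For $\ell=1$ and $\mu=0$, system \eqref{ode} is a classical one. Put $\rho=1/(b\beta)$ and $(\mathsf x,\mathsf y,\mathsf z)=(d/b,\,-\rho\Im w,\,\rho(1-\Re w))$, and rescale time by $b$. Then
\[
\dot{\mathsf x}=\tfrac ab(\mathsf y-\mathsf x),\qquad \dot{\mathsf y}=\mathsf x(\rho-\mathsf z)-\mathsf y,\qquad \dot{\mathsf z}=\mathsf x\mathsf y-\mathsf z .
\]
These are the Lorenz equations \cite{Lor} with geometric factor one, and $\delta=0$ is the onset of convection. The same reduction is known for particles propelled by their own fading trace \cite{Val}. Theorem~\ref{Trate}(a) is in the spirit of the bounds on time averages obtained for such systems by auxiliary functions \cite{Mal,TGD}, but it holds for all $f$, $g$ and $X$ at once. Rotating trajectories also serve as counterexamples in \cite{GTD}.

\section{Compositions of arbitrary depth}

Let $F=g_{K+1}\circ\dots\circ g_1$, with $F^*>-\infty$. Suppose that $g_i$ and $\nabla g_i$ have Lipschitz constants $L_i>0$ and $L_i'$. The direct extension of NASA (cf.\ \cite{BGN}) keeps Step 1. It queries $g_1$ at $x^{k+1}$ and $g_i$ at $u_{i-1}^k$ for $i\ge2$, and sets
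\[
z^{k+1}=(1-a\tau_k)z^k+a\tau_k\big[J_{K+1}^{k+1}\cdots J_1^{k+1}\big]^\top,\qquad u_i^{k+1}=(1-b_i\tau_k)u_i^k+b_i\tau_kG_i^{k+1}\quad(i\le K).
\]
The estimates are conditionally unbiased, with bounded conditional variances, and the $J_i^{k+1}$ are conditionally independent. We require $\tau_k\le1/\max(1,a,b_1,\dots,b_K)$, and $C$ now depends on the data of all levels. Define
\[
\beta_*=\sum_{i=1}^K\lambda_i\sum_{j=1}^i\frac1{b_j},\qquad \lambda_i=(L_1\cdots L_i)^2\,L_{i+1}'\,L_{i+2}\cdots L_{K+1}.
\]
For $K=1$ this is $L_g^2L_{\nabla f}/b$. If all constants and rates equal one, it is $K(K+1)/2$.

\begin{theorem}\label{Tmulti}
{\rm\textbf{(a)}} If $\beta>\beta_*$, then $\Eb V(x^R,z^R)\le C\eps_N/(\beta-\beta_*)$.\\
{\rm\textbf{(b)}} If $\beta<\beta_*$, then there are $c>0$ and a problem with the given constants $L_1,\dots,L_{K+1},L_2',\dots,L_{K+1}'$ and an exact oracle, with the following property. For every small constant stepsize, some starting point gives $V(x^k,z^k)\ge c$ for all $k$. These starting points are bounded uniformly in the stepsize.
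\end{theorem}

\begin{proof}
Divide the $i$th intermediate variable by $L_1\cdots L_i$, and divide $F,z,\beta$ by $L_1\cdots L_{K+1}$. This changes neither $x^k$ nor $\beta/\beta_*$. We may thus assume that $L_i=1$ and $\lambda_i=L'_{i+1}$.

For part (a), put $u_0^k=x^k$ and
\[
e_j^k=g_j(u_{j-1}^k)-u_j^k,\qquad E_0^k=\|d^k\|,\qquad E_j^k=b_j\|e_j^k\|,\qquad \Delta_j^k=g_j(u_{j-1}^{k+1})-g_j(u_{j-1}^k).
\]
Expanding $g_j$ around $\Eb_ku_{j-1}^{k+1}$ shows that $\Delta_j^k$ has conditional variance at most $C\tau_k^2$, and that
\[
\|\Eb_k\Delta_j^k\|\le\tau_kE_{j-1}^k+C\tau_k^2(1+E_0^k).
\]
The error $e_j$ satisfies the recursion of Lemma~\ref{Lfil} with $c=b_j$ and input $\Eb_k\Delta_j^k/(b_j\tau_k)$. For $j=1$ the input carries the extra factor $1-b_1\tau_k$. By induction on $j$, all $E_j^k$ have bounded second moments. Since $\Eb\tau_R\le\eps_N$, the same lemma gives
\begin{equation}\label{chain}
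\Eb(E_j^R)^2\le\Eb(E_{j-1}^R)^2+C\eps_N\le\dots\le\Eb\|d^R\|^2+C\eps_N .
\end{equation}
Let $h^k$ be the conditional mean of the sampled gradient. The distance from $u_i^k$ to $g_i\circ\dots\circ g_1(x^k)$ is at most $\sum_{j\le i}\|e_j^k\|$. The chain rule therefore gives
\[
\|\nabla F(x^k)-h^k\|\le\sum_{i=1}^K\lambda_i\sum_{j\le i}E_j^k/b_j+C\tau_kE_0^k .
\]
Sum the increments of $F(x^k)-\eta(x^k,z^k)/a$, using \eqref{etadec}. With \eqref{chain} and $2E_0E_j\le E_0^2+E_j^2$, we obtain
\[
\beta\,\Eb\|d^R\|^2\le\Eb\langle\nabla F(x^R)-h^R,d^R\rangle+C\eps_N\le\beta_*\Eb\|d^R\|^2+C\eps_N .
\]
The bound on $V$ follows as in Theorem~\ref{Trate}(b), because the input \eqref{input} now has norm at most $C\sum_jE_j^k$.

For part (b), choose $\theta\in(0,1)$ with $\theta^{2K}\beta_*>\beta$, and then $\varrho>0$ with $\theta(1+\varrho\max_i\lambda_i)\le1$. Take $X=\Rb$, let the intermediate spaces be $\Cb\times\Rb$, and define
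\[
g_1(x)=(\varrho e^{\ii x/\varrho},0),\qquad g_{i+1}(w,t)=\theta\big(w,\ t+\lambda_i\phi_\varrho(w)\big),\quad i=1,\dots,K,
\]
keeping only the second component of $g_{K+1}$. These functions have the required constants, and $F$ is constant. Put $M_j=b_j\tau/(e^{\ii\tau v}-1+b_j\tau)$, so that $|M_j|\le1$. If $x^k=k\tau\varrho v$, the recursions for the complex components of the filters have the solutions
\[
w_i^k=\theta^{i-1}M_1\cdots M_i\,\varrho e^{\ii x^{k+1}/\varrho}.
\]
The real components do not affect $z$, and we start them at zero. By the chain rule, $h^k=\theta^K\sum_i\lambda_i\Im(e^{-\ii x^{k+1}/\varrho}w_i^k)$. We thus obtain a trajectory of the method, with $z^k=-\beta\varrho v$, provided that
\[
\beta v=-\sum_{i=1}^K\theta^{K+i-1}\lambda_i\Im(M_1\cdots M_i).
\]
As $\tau\to0$, we have $M_j\to b_j/(b_j+\ii v)$. The limit of the right-hand side vanishes at $v=0$, where its slope is at least $\theta^{2K}\beta_*>\beta$. Hence, for some $v_0>0$ and all small $\tau$, the right-hand side exceeds $\beta v_0$ at $v=v_0$. It is also continuous and bounded by $\sum_i\lambda_i$. The equation therefore has a root in $[v_0,\sum_i\lambda_i/\beta]$, and then $V(x^k,z^k)\ge(\beta\varrho v_0)^2$ for all $k$.
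\end{proof}

\section{Concluding Remarks}

The parameter restriction in NASA is a property of the method. Its exact form is $b\beta\ge L_g^2L_+$, so only the positive curvature of the outer function counts. At equality the method still converges, but at a slower rate. Beyond it, the worst-case error grows continuously from zero, and the limiting squared certificate equals $L_f^2L_g^2\delta$. Our lower bounds use inner functions whose curvature can offset that of the outer function. If $L_fL_{\nabla g}$ is known to be small compared with $L_g^2L_+$, the region of convergence may be larger and may depend on $a$. We have not determined it in that case.

\begin{thebibliography}{99}
\bibitem{ACD} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 199, 2023.
\bibitem{BGN} K. Balasubramanian, S. Ghadimi, and A. Nguyen. Stochastic multi-level composition optimization algorithms with level-independent convergence rates. \emph{SIAM J. Optim.}, 32, 2022.
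\bibitem{CSY} T. Chen, Y. Sun, and W. Yin. Solving stochastic compositional optimization is nearly as easy as solving stochastic optimization. \emph{IEEE Trans. Signal Process.}, 69, 2021.
\bibitem{GRW} S. Ghadimi, A. Ruszczy\'nski, and M. Wang. A single time-scale stochastic approximation method for nested stochastic optimization. \emph{SIAM J. Optim.}, 30, 2020. Numbering as in arXiv:1812.01094.
\bibitem{GTD} B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
\bibitem{JYY} W. Jiang, R. Yan, S. Yang, Y. Wan, L. Zhang, and Z. Li. Optimal momentum methods for stochastic multilevel compositional optimization. arXiv:2610.01572, 2026.
\bibitem{LFD} H. Li, F. Farnia, S. Das, and A. Jadbabaie. On convergence of gradient descent ascent: A tight local analysis. In \emph{ICML}, 2022.
\bibitem{Lor} E. N. Lorenz. Deterministic nonperiodic flow. \emph{J. Atmos. Sci.}, 20, 1963.
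\bibitem{Mal} W. V. R. Malkus. Non-periodic convection at high and low Prandtl number. \emph{M\'em. Soc. R. Sci. Li\`ege}, 4, 1972.
\bibitem{RS} H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, Academic Press, 1971.
\bibitem{Rus87} A. Ruszczy\'nski. A linearization method for nonsmooth stochastic programming problems. \emph{Math. Oper. Res.}, 12, 1987.
\bibitem{Rus21} A. Ruszczy\'nski. A stochastic subgradient method for nonsmooth nonconvex multilevel composition optimization. \emph{SIAM J. Control Optim.}, 59, 2021.
\bibitem{SC} H. Shen and T. Chen. A single-timescale analysis for stochastic approximation with multiple coupled sequences. In \emph{NeurIPS}, 2022.
\bibitem{TGD} I. Tobasco, D. Goluskin, and C. R. Doering. Optimal bounds and extremal trajectories for time averages in nonlinear dynamical systems. \emph{Phys. Lett. A}, 382, 2018.
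\bibitem{Val} R. N. Valani, A. C. Slim, D. M. Paganin, T. P. Simula, and T. Vo. Unsteady dynamics of a classical particle-wave entity. \emph{Phys. Rev. E}, 104, 2021.
\bibitem{WFL} M. Wang, E. X. Fang, and H. Liu. Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions. \emph{Math. Program.}, 161, 2017.
\bibitem{ZL} Z. Zhang and G. Lan. Optimal algorithms for convex nested stochastic composite optimization. arXiv:2011.10076, 2020.
\end{thebibliography}

\end{document}
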